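\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uh}{\underline{h}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Clin}{C_r^{\mathrm{lin}}}
\newcommand{\Csel}{C_r^{\mathrm{sel}}}

\begin{document}

\title{Information Rates of Vector Channels with Cauchy and Stable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real vector channels with a known channel matrix and additive $\alpha$-stable noise are studied. For every nondegenerate stable noise, with arbitrary dependence among its components, a single Gaussian channel is shown to reproduce the mutual information of all input distributions to within $2/\alpha-1/2$ bits per input dimension. For Cauchy noise this is $1.5$ bits, whatever the number of receive branches. Fixed linear front ends that reduce $k$ branches to $r$ outputs are then examined, under a power constraint and with i.i.d.\ symmetric noise across the branches. For a scalar input and $1\le\alpha<2$, the best effective power gain is determined within an absolute constant factor; for unit channel gains its order is $k^{2-2/\alpha}r^{2/\alpha-1}$. For Cauchy noise and any channel matrix, selecting $r$ branches is within a factor of $32$ in power of the best front end, and within a factor of $2$ in the low-power limit. For Cauchy noise and a scalar input, the exact high-power gain of the full array is obtained. If all channel gains are nonzero, no linear front end with fewer than $k$ outputs attains it.
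\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper deals with memoryless vector channels whose additive noise is $\alpha$-stable. The case $\alpha=1$ includes the additive white Cauchy noise (AWCN) channel with several receive branches. We allow the noise components to be dependent, as they generally are once a receiver has combined its branches linearly.

Stable laws are a standard model for impulsive noise \cite{Nikias}. A receiver with a large array often digitizes only a few linear combinations of its branches. In Gaussian noise, one combination per transmitted stream is a sufficient statistic. In impulsive noise, each combination inherits the impulses of every branch that it includes. One would like to know how much information survives this step.

Most information-theoretic results on stable noise concern scalar channels. In \cite{Verdu}, the capacity per unit cost of the AWCN channel is computed. In \cite{Fahs} and \cite{Freitas}, logarithmic and absolute moment constraints are treated. For vector channels, capacity bounds under multivariate stable noise are given in \cite{Egan}, achievable rates of large arrays in Cauchy noise are evaluated in \cite{Gulgun}, and the best linear combiner with one output is found in \cite{Niranjayan}. In \cite{Pang}, Pang and Zhang show that the scalar AWCN channel with power $P$ and noise scale $\lambda$ behaves like a Gaussian channel with signal-to-noise ratio (SNR) $\gamma=P/\lambda^2$. For several branches, they observe that one linear combination yields only the selection gain. They leave open the exact power gain of the array, and whether a linear front end can achieve it.

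Two difficulties arise in the vector case. A non-Gaussian stable vector has no covariance matrix, and its law depends on an entire measure on the sphere, so it is not evident that any matrix can play the role of $\lambda^2$. Also, the optimization over front ends is a nonconvex problem involving entropies with no general closed form. On the first point, the closest result known to us is the reverse entropy power inequality (EPI) of Bobkov and Madiman \cite{Bobkov}, which builds on Milman's $M$-ellipsoids \cite{Milman}. It applies to a class of convex measures that contains no Cauchy vector.

We prove that a suitable matrix always exists (Theorem~\ref{thm:gauss}). Every channel with nondegenerate stable noise has a Gaussian counterpart whose mutual information differs by at most $2/\alpha-1/2$ bits per input dimension, for all inputs simultaneously. The gap does not depend on the number of branches or on the dependence among them.

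We next bound the rates of all linear front ends when the branch noises are independent and identically distributed (i.i.d.) and symmetric, with $1\le\alpha<2$. For a scalar input, we find the best effective gain within an absolute constant factor, and show that disjoint subarrays suffice for this accuracy (Theorem~\ref{thm:law}). For Cauchy noise and any number of streams, the best front end improves on branch selection by at most a constant factor in power (Theorems~\ref{thm:sel} and \ref{thm:low}).

We also answer the two questions of \cite{Pang} (Theorem~\ref{thm:high}). With two branches, for example, the high-power gain is $(|h_1|+|h_2|)^2$, to be compared with $h_1^2+h_2^2$ in Gaussian noise.

\section{Capacity Bounds for Dependent Noise}\label{sec:dep}

Consider the channel
\begin{equation}\label{eqn:model}
Y=HX+N,
\end{equation}
where $X\in\R^m$, the known matrix $H$ has full column rank, and $N$ is independent of $X$. Logarithms are natural.

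The noise is $\alpha$-stable with $0<\alpha\le2$. That is, for independent copies $N',N''$ and every $0<t<1$,
\begin{equation}\label{eqn:stable}
N\overset{d}{=}t^{1/\alpha}N'+(1-t)^{1/\alpha}N''
\end{equation}
up to a deterministic shift, which plays no role below. We assume that $N$ is nondegenerate, i.e., not supported on a hyperplane. It then has a bounded density and finite moments of all orders in $(0,\alpha)$, and its linear images are stable \cite{ST}. After an invertible linear map of the output, we may write
\begin{equation}\label{eqn:TU}
Y=(X+T,\,U),
\end{equation}
where $(T,U)$ is stable and $U$, possibly empty, contains only noise. Put
\[
\kappa=\frac4\alpha-1,\qquad \Delta=\frac\kappa2\log2 .
\]

\begin{theorem}\label{thm:gauss}
There is an $m\times m$ matrix $\Sigma\succ0$ such that the input $\mathcal N(0,\Sigma)$ has minimum mean-square error (MMSE) matrix $\Sigma/2$ in the channel (\ref{eqn:model}). For any such $\Sigma$ and every input distribution,
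\begin{equation}\label{eqn:main}
I(X;X+G)-m\Delta\le I(X;Y)\le I(X;X+G)+m\Delta,
\end{equation}
where $G\sim\mathcal N(0,\Sigma)$ is independent of $X$.
\end{theorem}

The proof uses two basic facts. The first is that, as $P\to\infty$,
\begin{equation}\label{eqn:maxent}
\sup_{\E\|X\|^2\le P}h(X+T)\le\frac m2\log\frac{2\pi eP}{m}+o(1).
\end{equation}
To see this, rescale so that $\E\|X\|^2\le m$ and the noise is $\delta T$ with $\delta\to0$. Bound the entropy by $-\E\log q(X+\delta T)$, where $q$ mixes the standard Gaussian density, with weight $1-\epsilon$, and a density proportional to $(1+\|y\|)^{-m-1}$. On the event $\|\delta T\|\le\sqrt\delta$, keep the first component. The contribution is at most
\[
-\log(1-\epsilon)+\tfrac m2\log2\pi+\tfrac12(\sqrt m+\sqrt\delta)^2 .
\]
On the complement, keep the second component. That contribution vanishes uniformly in $X$, since $X$ is independent of $T$ and $\E\log(1+\|T\|)<\infty$. Letting $\epsilon\to0$ gives (\ref{eqn:maxent}).

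The second fact is de Bruijn's identity \cite{Stam,Palomar}. If $Y_Q$ is the output for the input $X_Q\sim\mathcal N(0,Q)$, $Q\succ0$, then
\begin{equation}\label{eqn:debruijn}
\nabla_Q\,h(Y_Q)=\tfrac12\,Q^{-1}\Cov\big(\E[X_Q|Y_Q]\big)\,Q^{-1}.
\end{equation}
No second moment of the noise is needed here. Let $p$ be the density of $Y_Q$. Its derivatives in the first $m$ coordinates, divided by $p$, are conditional means of polynomials in $X_Q$, and so lie in $L^2(p)$. So does $\log p$, because $p$ is bounded and has a finite moment of positive order. These bounds are locally uniform in $Q$, and justify the usual differentiation and integration by parts.

\subsection{Growth of the Estimation Accuracy}

For $W\sim\mathcal N(0,I_m)$ and $s>0$, define
\[
M(s)=\Cov\big(\E[W\,|\,\sqrt sW+T,\,U]\big),
\]
so that $0\preceq M(s)\preceq I$. Gaussian noise gives $sM'=M-M^2$. We show that stable noise slows this growth by at most the factor $\kappa$.

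\begin{lemma}\label{lem:logistic}
The function $M$ is nondecreasing and locally Lipschitz, and for almost every $s$,
\begin{equation}\label{eqn:logistic}
\kappa\,sM'(s)\succeq M(s)-M(s)^2 .
\end{equation}
\end{lemma}

The SNR can be changed by removing a small part of the noise or a small part of the signal, and we compare the two operations. The use of Hermite expansions for score functions goes back to Brown \cite{Brown}.

\begin{IEEEproof}
By (\ref{eqn:stable}), the channel at a smaller $s$ is a degraded version of that at a larger $s$. Hence $M$ is nondecreasing. Equation (\ref{eqn:drop}) below, applied after rescaling $T$, shows that $M(s)/s$ is nonincreasing. Thus $M$ is locally Lipschitz.

By rescaling $T$, it suffices to prove (\ref{eqn:logistic}) when $s=1$ is a point of differentiability. Write $M=M(1)$, $M'=M'(1)$ and $Y=(W+T,U)$. Fix $v\in\R^m$, and let
\[
F=v^\top\E[W|Y],\qquad \Psi=\E[F|W].
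\]
Then $\E\Psi=0$, $\E F^2=v^\top Mv$ and $\E[\Psi W]=Mv$.

First write the noise as a sum of $l$ i.i.d.\ stable pieces. Let $F_i$ be the conditional mean of $v^\top W$ given the output with the $i$th piece removed. Since $F=\E[F_i|Y]$,
\[
\E(F_i-F)^2=v^\top\big[M\big((1-1/l)^{-2/\alpha}\big)-M\big]v .
\]
The variable $F_i$ does not depend on the $i$th piece. The Efron--Stein inequality \cite{Efron}, applied conditionally on $W$, therefore gives $\E(F-\Psi)^2\le\sum_i\E(F-F_i)^2$. Letting $l\to\infty$, we obtain
\begin{equation}\label{eqn:ES}
v^\top Mv-\E\Psi^2\le\frac2\alpha\,v^\top M'v .
\end{equation}

Next write $W=W_1+W_2$, with independent Gaussian parts of covariances $(1-\delta)I$ and $\delta I$. Let
\[
\tilde F=(1-\delta)^{-1}v^\top\E[W_1|W_1+T,U].
\]
As $W_2$ is independent of $(W_1,T,U)$ and $\E[W_1|W]=(1-\delta)W$, we have $\E[\tilde F|Y]=F$. Consequently
\begin{equation}\label{eqn:drop}
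\E(\tilde F-F)^2=v^\top\Big[\frac{M(1-\delta)}{1-\delta}-M\Big]v .
\end{equation}
Given $(W_1,W_2)$, the conditional mean of $F$ is $\Psi$, and that of $\tilde F$ depends only on $W_1$. By Jensen's inequality, (\ref{eqn:drop}) is at least
\[
\E\operatorname{Var}(\Psi|W_1)=\sum_{d\ge1}\big[1-(1-\delta)^d\big]\,\E\Psi_d^2,
\]
where $\Psi_d$ is the Hermite component of $\Psi$ of degree $d$. Here $\E\Psi_1^2=\|Mv\|^2$, and each coefficient with $d\ge2$ is at least $2\delta-\delta^2$. Dividing by $\delta$ and letting $\delta\to0$ gives
\begin{equation}\label{eqn:Hermite}
v^\top(M-M')v\ge2\,\E\Psi^2-v^\top M^2v .
\end{equation}
Eliminating $\E\Psi^2$ between (\ref{eqn:ES}) and (\ref{eqn:Hermite}) yields (\ref{eqn:logistic}).
\end{IEEEproof}

\subsection{Equivalent Noise Covariance}

We obtain $\Sigma$ by minimizing
\[
\Phi(Q)=h(Y_Q)-\tfrac14\log\det Q,\qquad Q\succ0 .
\]
Let $q_i$ be the eigenvalues of $Q$, and let $V$ be spanned by the eigenvectors with $q_i\ge1$. Using subscripts for orthogonal projections, the chain rule and independence give
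\begin{align*}
h(Y_Q)&\ge h\big((X_Q)_V\big)+h(T_{V^\perp},U)\\
&\ge h\big((X_Q)_V\big)+h(T,U)-h(T_V).
\end{align*}
The finite logarithmic moment of $T$ bounds $h(T_V)$ from above, uniformly in $V$. Hence $\Phi(Q)\ge\frac14\sum_i|\log q_i|-\mathrm{const}$, and the minimum is attained at some $\Sigma\succ0$. By (\ref{eqn:debruijn}), $\Cov(\E[X_\Sigma|Y_\Sigma])=\Sigma/2$. This is the first assertion of Theorem~\ref{thm:gauss}.

\subsection{Capacity Bounds}

Take any $\Sigma$ as in the theorem, and change the input coordinates so that $\Sigma=I$. Then $M(1)=I/2$. Let $G\sim\mathcal N(0,I)$ be independent of $(X,T,U)$.

For $s\le1$ we have $M\preceq I/2$. Taking the trace of (\ref{eqn:logistic}) against $(I-M)^{-1}$ gives
\[
\tr M\le-\kappa s\,\frac{d}{ds}\log\det(I-M).
\]
The difference $h(Y_I)-h(Y_{\epsilon I})$ is the mutual information between $Y_I$ and an independent summand of $X_I$ of covariance $(1-\epsilon)I$. Lower semicontinuity of mutual information as $\epsilon\to0$, together with (\ref{eqn:debruijn}), then yields
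\begin{equation}\label{eqn:R1}
I(G;G+T|U)\le\frac12\int_0^1\tr M(s)\,\frac{ds}{s}\le m\Delta .
\end{equation}

For $s\ge1$ we have $M\succeq I/2$. Taking the trace against $M^{-1}$ gives
\[
\tr(I-M)\le\kappa s\,\frac{d}{ds}\log\det M .
\]
The nonnegative function $h(\sqrt sW+T|U)-h(\sqrt sW)$ has derivative $-\tr(I-M)/(2s)$, and tends to zero by (\ref{eqn:maxent}). Therefore
\begin{equation}\label{eqn:R2}
I(T;G+T|U)=\frac12\int_1^\infty\tr\big(I-M(s)\big)\frac{ds}{s}\le m\Delta .
\end{equation}

Now let $X$ be arbitrary, and put $\tilde Y=X+G+T$. As in the entropic sumset inequalities of \cite{Madiman}, the chain rule and data processing give
\begin{align*}
I(X;Y)&=I(X;\tilde Y|G,U)\le I(X,G;\tilde Y|U)\\
&\le I(X;X+G)+I(G;G+T|U),\\
I(X;X+G)&=I(X;\tilde Y|T,U)\le I(X,T;\tilde Y|U)\\
&\le I(X;Y)+I(T;G+T|U).
\end{align*}
Inserting (\ref{eqn:R1}) and (\ref{eqn:R2}) completes the proof of Theorem~\ref{thm:gauss}.

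Since $\Sigma$ does not depend on the input, the theorem applies under any input constraint. Under $\E\|X\|^2\le P$, the capacity is within $m\Delta$ of the water-filling value
\[
\max_{Q\succeq0,\ \tr Q\le P}\ \tfrac12\log\det(I+\Sigma^{-1}Q).
\]

A reverse EPI follows as well. Let $N_1,N_2$ be independent nondegenerate $\alpha$-stable vectors in $\R^m$. Apply to each a volume-preserving linear map that makes its $\Sigma$ (for $H=I$) a multiple of $I$, and let $G_1,G_2$ be the corresponding independent Gaussian vectors. By (\ref{eqn:R2}), $h(N_1+N_2)\le h(G_1+G_2)+2m\Delta$. By (\ref{eqn:R1}), $h(G_i)\le h(N_i)+m\Delta$. In these positions, and in every dimension,
\[
e^{2h(N_1+N_2)/m}\le8^{\kappa}\big(e^{2h(N_1)/m}+e^{2h(N_2)/m}\big).
\]

\section{Linear Combining Front Ends}\label{sec:front}

We now consider $k$ branches with independent noise,
\[
Y=HX+Z,
\]
where $H$ is any known $k\times m$ matrix, with rows $\uh_i^\top$. The $Z_i$ are i.i.d.\ with characteristic function $e^{-|\lambda t|^\alpha}$, $1\le\alpha<2$. We normalize $\lambda=1$, so that the power constraint reads $\E\|X\|^2\le\gamma$. For $m=1$ we write $H=\uh=(h_1,\ldots,h_k)^\top$.

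A front end is a fixed $r\times k$ matrix $B$, $r\le k$, and the decoder observes only $BY$. Denote the resulting capacity by $C_B(\gamma)$, and its supremum over $B$ by $\Clin(\gamma)$. It suffices to consider $B$ of rank $r$. Let $\Csel(\gamma)$ be the largest capacity obtained by keeping $r$ of the branches. Put
\[
\theta=\frac2\alpha-1,\qquad c_\alpha=\frac{1}{\alpha\,\Gamma(1+\alpha/2)^{2/\alpha}} .
\]
Since $\Gamma(1+\beta)^{1/\beta}$ increases with $\beta$, we have $c_\alpha\le c_1=4/\pi$.

\subsection{Capacity Bounds}

We can write $Z_i=\sqrt{2A_i}\,W_i$, where all factors are independent, $W_i\sim\mathcal N(0,1)$, and $A_i>0$ satisfies $\E e^{-sA_i}=e^{-s^{\alpha/2}}$ \cite{ST}. Following the genie-aided argument of \cite{Pang}, we reveal $D=\operatorname{diag}(A_i)$ to the decoder. The front end cannot adapt to $D$, and the next lemma measures the resulting loss.

\begin{lemma}\label{lem:leverage}
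For every $B$ of rank $r$ there are $\tau_i\in[0,1]$, with $\sum_i\tau_i=r$, such that
\[
\E\big[B^\top(2BDB^\top)^{-1}B\big]\preceq c_\alpha\operatorname{diag}(\tau_1^\theta,\ldots,\tau_k^\theta).
\]
\end{lemma}

For $\alpha=1$ this is a quadratic analogue of the Dyer--Frieze--McDiarmid bound for linear programs with random costs \cite{Dyer}, which suggested it.

\begin{IEEEproof}
For $a>0$ let $t(a)=\E[aA_1/(1+aA_1)]$, so that $t'(a)=\E[A_1/(1+aA_1)^2]$. We first show that
\begin{equation}\label{eqn:scalar}
\frac{(1-t(a))^2}{t'(a)}\le2c_\alpha\,t(a)^\theta .
\end{equation}
Put $p=2/\alpha\in(1,2]$, $s=a^{1/p}$, $w(x)=e^{-sx-x^p}$ and $\mu_j=\int_0^\infty x^jw(x)\,dx$. From $1-t(a)=\int_0^\infty e^{-y}\,\E e^{-ayA_1}dy$ we find
\[
1-t=p\mu_{p-1},\qquad t=s\mu_0,\qquad t'=s^{1-p}\mu_p .
\]
So (\ref{eqn:scalar}) asserts that $\rho(w)=p^2\mu_{p-1}^2/(\mu_p\mu_0^{p-1})$ is at most $2c_\alpha$.

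Choose $w_0(x)=be^{-(x/\sigma)^p}$ with the same $\mu_0$ and $\mu_{p-1}$ as $w$. Direct evaluation gives $\rho(w_0)=2c_\alpha b^{2-p}$. The two matched moments force $w-w_0$ to change sign at least twice. Now
\[
\log(w/w_0)=-\log b-sx+(\sigma^{-p}-1)x^p
\]
is decreasing if $\sigma\ge1$. Hence $\sigma<1$, this function is convex, and its signs are $+,-,+$. In particular $b\le1$. Subtract from $x^p$ the affine function of $x^{p-1}$ that agrees with it at the two crossings. The difference also has signs $+,-,+$, so $\mu_p(w)\ge\mu_p(w_0)$. Thus $\rho(w)\le\rho(w_0)\le2c_\alpha$, which proves (\ref{eqn:scalar}).

Let $b_i$ be the columns of $B$, and set
\[
\tau_i=\E\big[A_i\,b_i^\top(BDB^\top)^{-1}b_i\big].
\]
These are the expected diagonal entries of an orthogonal projection of rank $r$, so they lie in $[0,1]$ and sum to $r$. Zero columns may be ignored. Fix $x\in\R^k$ and $\epsilon>0$, and put $\Lambda=BDB^\top+\epsilon I$, $v=Bx$, $u=\Lambda^{-1}v$ and $\xi_i=b_i^\top u$. Then
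\[
v^\top\Lambda^{-1}v=2u^\top v-u^\top\Lambda u\le\sum_i\big(2x_i\xi_i-A_i\xi_i^2\big).
\]
Let $\Lambda_i=\Lambda-A_ib_ib_i^\top$. The quantities $a_i=b_i^\top\Lambda_i^{-1}b_i$ and $\eta_i=b_i^\top\Lambda_i^{-1}v$ are independent of $A_i$, and the Sherman--Morrison formula gives $\xi_i=\eta_i/(1+a_iA_i)$. Averaged over $A_i$, the $i$th summand is
\[
2x_i\eta_i\big(1-t(a_i)\big)-\eta_i^2\,t'(a_i).
\]
Maximizing this quadratic in $\eta_i$, we get
\begin{equation}\label{eqn:general}
\E\big[v^\top\Lambda^{-1}v\big]\le\sum_ix_i^2\,\E\frac{(1-t(a_i))^2}{t'(a_i)} .
\end{equation}
Moreover $\E\,t(a_i)=\E[A_ib_i^\top\Lambda^{-1}b_i]\le\tau_i$. By (\ref{eqn:scalar}) and the concavity of $t^\theta$, the right side of (\ref{eqn:general}) is at most $2c_\alpha\sum_ix_i^2\tau_i^\theta$. Let $\epsilon\downarrow0$.
\end{IEEEproof}

Given $D$, the channel is Gaussian. For an input of covariance $Q$, put $g_i=Q^{1/2}\uh_i$. The concavity of $\log\det$ and Lemma~\ref{lem:leverage} give
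\begin{equation}\label{eqn:upper}
I(X;BY)\le\frac12\log\det\Big(I+c_\alpha\sum_i\tau_i^\theta g_ig_i^\top\Big).
\end{equation}

For lower bounds we use the EPI of Zamir and Feder \cite{Zamir}. It states that the entropy of a surjective linear image of independent real variables is at least that obtained from independent Gaussian variables with the same entropies. Unlike the ordinary EPI, it remains useful when $HX$ has no density.

We also need $h(Z_i)\le\log4\pi$. Comparison with the Cauchy density gives
\begin{align*}
h(Z_i)&\le\log\pi+\E\log(1+Z_i^2)\\
&=\log\pi+2\int_0^\infty(1-e^{-t^\alpha})e^{-t}\frac{dt}t,
\end{align*}
which equals $\log4\pi$ for $\alpha=1$. For $\alpha>1$, the function $e^{-t}-e^{-t^\alpha}$ has the sign of $t-1$. So the integral changes by at most $e^{-1}\int_0^\infty(e^{-t}-e^{-t^\alpha})\,dt/t=e^{-1}(1-1/\alpha)\Gamma'(1)<0$.

The entropy power of $Z_i$ is thus at most $8\pi/e$. For the input $\mathcal N(0,Q)$ and any set $S$ of branches, it follows that
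\begin{equation}\label{eqn:lower}
I(X;Y_S)\ge\frac12\log\det\Big(I+\frac e{8\pi}\sum_{i\in S}g_ig_i^\top\Big).
\end{equation}

\begin{theorem}\label{thm:law}
Let $m=1$ and $1\le\alpha<2$, and define
\[
\mathcal E_r=\max\Big\{\sum_i\tau_i^\theta h_i^2:\ 0\le\tau_i\le1,\ \sum_i\tau_i=r\Big\}.
\]
For every $\gamma>0$,
\[
\frac12\log\Big(1+\frac{e\,\mathcal E_r\gamma}{16\pi}\Big)\le\Clin(\gamma)\le\frac12\log(1+c_\alpha\mathcal E_r\gamma).
\]
The lower bound is achieved by a front end in which each branch feeds at most one output.
\end{theorem}

\begin{IEEEproof}
The upper bound follows from (\ref{eqn:upper}). For the lower bound, take a maximizing $\tau$. Assign the branches one at a time to whichever of $r$ groups has the smallest total $\tau$. That total is at most $1$, so every group $S$ ends with $\sum_S\tau_i\le2$.

Combine the branches of $S$ with weights $\beta_i=h_i\tau_i^\theta$. The signal coefficient is $\mathcal E_S=\sum_S\tau_i^\theta h_i^2$. The noise is stable with scale $\|\beta\|_\alpha$, and H\"older's inequality gives
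\[
\|\beta\|_\alpha^2\le\mathcal E_S\Big(\sum_S\tau_i\Big)^\theta\le2\mathcal E_S .
\]
The outputs have independent noises. After normalization to unit noise scale, their squared gains sum to at least $\mathcal E_r/2$. Apply (\ref{eqn:lower}) to these outputs.
\end{IEEEproof}

For unit gains, $\tau_i=r/k$ is optimal and
\[
\mathcal E_r=k^{2-2/\alpha}\,r^{2/\alpha-1}.
\]
For each fixed $\alpha\in[1,2)$, retaining a fixed fraction of the array gain therefore requires a number of outputs proportional to $k$. In Gaussian noise a single output retains all of it.

\subsection{Branch Selection}

For the rest of this section the noise is Cauchy, so $\alpha=\theta=1$. Then $\mathcal E_r$ is the sum of the $r$ largest $h_i^2$, and selection is nearly optimal. This persists for any number of streams.

\begin{theorem}\label{thm:sel}
For Cauchy noise and all $k,m,r,H,\gamma$,
\[
\Csel(\gamma)\le\Clin(\gamma)\le\Csel(32\gamma).
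\]
For $m=1$, the factor $32$ can be replaced by $32/e$.
\end{theorem}

\begin{IEEEproof}
The left inequality is trivial, and the case $m=1$ follows by comparing (\ref{eqn:upper}) with (\ref{eqn:lower}). In general, fix $B$. Projecting $X$ onto the row space of $BH$ preserves $BY$ and does not increase the power, so we may assume that $Q$ has rank at most $r$. By the Cauchy--Binet formula,
\begin{equation}\label{eqn:CB}
\det\Big(I+\sum_iw_ig_ig_i^\top\Big)=\sum_{|K|\le r}d_K\prod_{i\in K}w_i,
\end{equation}
where $d_K\ge0$ is the Gram determinant of $(g_i)_{i\in K}$.

We round $\tau$ by the sampling rule of Singh and Xie \cite{Singh}. Draw a set $S$ of size $r$ with probability proportional to $\prod_S\tau_i$. We claim that, for $|K|=j\le r$,
\begin{equation}\label{eqn:round}
\Pr[K\subseteq S]\ge e^{-j}\prod_{i\in K}\tau_i .
\end{equation}
Let $u=\sum_K\tau_i\le j$, and let $\mathsf s_n$ be the $n$th elementary symmetric polynomial of $(\tau_i)_{i\notin K}$. Since $n\mathsf s_n\le(r-u)\mathsf s_{n-1}$, we have for $l\ge0$
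\[
\mathsf s_{r-j+l}\le\mathsf s_{r-j}\prod_{n=1}^l\max\Big\{1,\frac{j-u}n\Big\}\le e^{j-u}\,\mathsf s_{r-j}.
\]
The normalizing constant of the distribution is therefore at most $e^{j-u}\mathsf s_{r-j}\prod_K(1+\tau_i)\le e^j\mathsf s_{r-j}$. The sets containing $K$ have total weight $\mathsf s_{r-j}\prod_K\tau_i$, and (\ref{eqn:round}) follows.

By (\ref{eqn:CB}) and (\ref{eqn:round}), some $S$ satisfies
\[
\det\Big(I+\frac{4e}\pi\sum_{i\in S}g_ig_i^\top\Big)\ge\det\Big(I+\frac4\pi\sum_i\tau_ig_ig_i^\top\Big).
\]
As $4e/\pi=32\cdot e/(8\pi)$, it remains to apply (\ref{eqn:upper}), and (\ref{eqn:lower}) with covariance $32Q$.
\end{IEEEproof}

\subsection{High-Power Regime}

Let $m=1$ and $B\uh\ne0$, and write $BY$ in the form (\ref{eqn:TU}) as $(X+T_B,U_B)$. Then
\[
I(X;BY)=h(X+T_B|U_B)-h(T_B|U_B).
\]
The first term lies between $h(X)$ and $h(X+T_B)$. A Gaussian input and (\ref{eqn:maxent}) thus give, as $\gamma\to\infty$,
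\begin{equation}\label{eqn:gain}
C_B(\gamma)=\frac12\log\frac{e\,\Omega_B\gamma}{8\pi}+o(1),\quad
\Omega_B=\frac{(4\pi)^2}{e^{2h(T_B|U_B)}} .
\end{equation}
The scalar AWCN channel has $\Omega_B=1$, so $\Omega_B$ is the exact power gain over that channel. Write $\Omega$ for the gain of the full array, and $Z_\perp$ for the projection of $Z$ onto $\uh^\perp$.

\begin{theorem}\label{thm:high}
For Cauchy noise, $m=1$ and $\uh\ne0$,
\begin{equation}\label{eqn:exact}
\log\frac{4\pi}{\sqrt\Omega}=\E\log\int_{-\infty}^\infty\prod_{i=1}^k\frac{1+Z_i^2}{1+(Z_i+th_i)^2}\,dt,
\end{equation}
and $\|\uh\|^2\le\Omega\le(4\pi/e)\|\uh\|^2$. For $k=2$, $\Omega=(|h_1|+|h_2|)^2$. If every $h_i$ is nonzero, then $\Omega_B<\Omega$ for every $B$ of rank less than $k$ with $B\uh\neq0$.
\end{theorem}

\begin{IEEEproof}
Let $f$ be the density of $Z=T\uh+Z_\perp$. The conditional density of $T$ given $Z_\perp$, evaluated at $Z=z$, is
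\begin{equation}\label{eqn:cond}
f(z)\Big/\int f(z+t\uh)\,dt .
\end{equation}
This gives (\ref{eqn:exact}). The chain rule gives the equivalent form
\begin{equation}\label{eqn:perp}
\Omega=\|\uh\|^2\,e^{2h(Z_\perp)}/(4\pi)^{2(k-1)} .
\end{equation}
For $k=2$, $Z_\perp$ is Cauchy with scale $(|h_1|+|h_2|)/\|\uh\|$, and the stated value follows. For any $k$, the Zamir--Feder EPI gives $h(Z_\perp)\ge(k-1)\log4\pi$, so $\Omega\ge\|\uh\|^2$.

The conditional density of $T$ has mean Fisher information $\|\uh\|^2/2$, since each $Z_i$ has Fisher information $1/2$. A density on the line with entropy $h$ and Fisher information $J$ satisfies $e^{2h}J\ge2\pi e$ \cite{Stam}. By Jensen's inequality, $e^{2h(T|Z_\perp)}\ge4\pi e/\|\uh\|^2$, which is the upper bound on $\Omega$.

Finally, $U_B$ and $T_B-T$ are functions of $Z_\perp$, so
\[
h(T_B|U_B)\ge h(T_B|Z_\perp)=h(T|Z_\perp).
\]
Equality requires $T_B$ and $Z_\perp$ to be independent given $U_B$. The smooth function (\ref{eqn:cond}) then depends only on $Bz$. Differentiate its logarithm along $n\in\ker B$ and along $\uh$. The denominator is constant along $\uh$, so
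\[
\sum_in_ih_i\,\frac{d^2}{dz_i^2}\log(1+z_i^2)=0\quad\text{for all }z .
\]
This forces $n_ih_i=0$ for all $i$, and hence $\ker B=\{0\}$.
\end{IEEEproof}

In \cite{Pang} the gain is placed between $\max_ih_i^2$ and $\|\uh\|^2$. Those endpoints are read from two capacity bounds with different additive constants. Measured against the exact scalar capacity, the gain is never below $\|\uh\|^2$.

Theorem~\ref{thm:high} also shows that the factor in Theorem~\ref{thm:sel} cannot be reduced to $1$. Let $m=r=k-1$, and let $H$ consist of $I_m$ and the further row $(-1,\ldots,-1)$. All its maximal minors are $\pm1$, so (\ref{eqn:maxent}) gives
\[
\Csel(\gamma)\le\frac m2\log\frac{2\pi e\gamma}m-m\log4\pi+o(1).
\]
Let the rows of $B$ be an orthonormal basis of $(1,\ldots,1)^\perp$. Then $|\det BH|=\sqrt k$. By (\ref{eqn:perp}) and the upper bound on $\Omega$, $h(BZ)\le m\log4\pi+\frac12\log(4\pi/e)$. A white Gaussian input therefore gives
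\[
C_B(\gamma)-\Csel(\gamma)\ge\frac12\log\frac{ek}{4\pi}-o(1),
\]
and the constant is positive for $k\ge5$.

\subsection{Low-Power Regime}

At low power we obtain a better constant without the genie, using the harmonicity of the Cauchy density. Let $\sigma_r$ be the largest operator norm of a submatrix formed by $r$ rows of $H$.

\begin{theorem}\label{thm:low}
For Cauchy noise and any $H$, $\Clin(\gamma)\le\sigma_r^2\gamma/2$ for all $\gamma$, while $\Csel(\gamma)=\sigma_r^2\gamma/4+o(\gamma)$ as $\gamma\to0$.
\end{theorem}

\begin{IEEEproof}
The capacity per unit cost is the supremum over inputs $x\neq0$ of the output divergence from the zero input, divided by $\|x\|^2$ \cite{Verdu}. For a selected set $S$ this divergence is $\sum_S\log(1+(\uh_i^\top x)^2/4)$, which gives the second claim.

For the first claim, fix $B$. For $x\in\R^k$ and $\lambda\in(0,\infty)^k$, let $p$ be the density of $\sum_ib_i\lambda_iZ_i$ and let $q(y)=p(y-Bx)$. Define
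\[
L(\lambda)=-\int p\log p,\qquad K(x,\lambda)=\int p\log\frac pq .
\]
Fix $i$. A prime denotes the derivative in $y$ along $b_i$, a dot denotes $\partial/\partial\lambda_i$, and $\nabla$ denotes the pair of these derivatives.

Both $p$ and $q$ are integrals of products of Poisson kernels. Hence $p''+\ddot p=0$ and $|\nabla p|\le p/\lambda_i$, and likewise for $q$. All higher derivatives are bounded by constant multiples of $p$, locally uniformly in $(x,\lambda)$, and $q/p$ is bounded above and away from zero. As $p\log p$ is integrable, we may differentiate under the integrals and integrate by parts. This gives $\partial_{x_i}K=\int p\,(\log q)'$ and
\begin{align*}
-\ddot L&=\int p\,|\nabla\log p|^2,\qquad
\ddot K=\int p\,|\nabla\ell|^2,\\
\partial_{x_i}\dot K&=\int\big(\dot p\,\ell'-p'\,\dot\ell\big),\qquad\ell=\log(q/p).
\end{align*}
By the Cauchy--Schwarz inequality, $|\partial_{x_i}\dot K|\le(-\ddot L\,\ddot K)^{1/2}$.

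Increasing $\lambda_i$ amounts to adding independent noise, so $\dot L\ge0$ and $\dot K\le0$. Also $|\partial_{x_i}K|\le1/\lambda_i\to0$ as $\lambda_i\to\infty$. Integrate over $\lambda_i\in[1,\infty)$ and apply Cauchy--Schwarz again. At $\lambda=(1,\ldots,1)$ we obtain
\begin{equation}\label{eqn:wedge}
(\partial_{x_i}K)^2\le\nu_i\,(-\partial_{\lambda_i}K),\qquad\nu_i=\partial_{\lambda_i}L .
\end{equation}

The scaling law $L(c\lambda)=L(\lambda)+r\log c$ gives $\sum_i\nu_i=r$. It also gives $\dot L\le r/\lambda_i\to0$, so that $\nu_i=\int_1^\infty(-\ddot L)\,d\lambda_i\le\int_1^\infty\lambda_i^{-2}d\lambda_i=1$. Similarly, $K(cx,c\lambda)=K(x,\lambda)$ gives
\[
\sum_ix_i\,\partial_{x_i}K=-\sum_i\partial_{\lambda_i}K .
\]
Call this common value $R$. By (\ref{eqn:wedge}), $R\le(R\sum_i\nu_ix_i^2)^{1/2}$, so $R\le\sum_i\nu_ix_i^2$. Integrating along the ray from $0$ to $x$ yields
\[
K(x,1)\le\frac12\sum_i\nu_ix_i^2\le\frac12\max_{|S|=r}\sum_{i\in S}x_i^2 .
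\]
Finally, $I(X;BY)\le\E K(-HX,1)\le\sigma_r^2\gamma/2$.
\end{IEEEproof}

Thus no linear front end with $r$ outputs lowers the minimum energy per bit by more than a factor of $2$, relative to selecting $r$ branches.

\section{Discussion on Other Impulsive Noises}

The derivation of (\ref{eqn:general}) did not use stability. Let $Z_i=\sqrt{A_i}\,W_i$, where the $A_i$ are independent and have arbitrary, possibly different, laws on $(0,\infty)$. This covers Bernoulli--Gaussian and Middleton class A noise. Let $m=1$, and suppose that the decoder knows $D$. The mean SNR of a front end is then $\E[v^\top(BDB^\top)^{-1}v]$, with $v=B\uh$. We show that it is at most $16R_{\mathrm{sub}}$, where $R_{\mathrm{sub}}$ is the supremum of the mean SNR over front ends made of at most $r$ disjoint subarrays.

Define $t_i(\cdot)$ from the law of $A_i$ as before. Fix numbers $a_i>0$, and abbreviate $t_i=t_i(a_i)$, $t_i'=t_i'(a_i)$ and $\phi_i=h_i^2(1-t_i)^2/t_i'$. Starting from singletons, merge two groups whenever their combined sum of $t_i$ is at most $1/3$. At most $\max\{1,6\sum_it_i\}$ groups remain.

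A singleton has mean SNR $h_i^2\E[1/A_i]\ge\phi_i$, by Cauchy--Schwarz. In any other group $S$, use the weights $\beta_i=h_i/t_i'$, and put $\omega=\prod_S(1+a_iA_i)^{-1}$. Then $\E\omega\ge2/3$ and $\E[\omega^2A_i]\le t_i'$. Unless all its gains vanish, Cauchy--Schwarz bounds the mean SNR of the group below by
\[
\frac{(\sum_S\beta_ih_i)^2(\E\omega)^2}{\E[\omega^2\sum_S\beta_i^2A_i]}\ge\frac49\sum_S\phi_i .
\]
Keeping the best $r$ groups shows that
\[
\sum_i\phi_i\le\frac94R_{\mathrm{sub}}\Big(1+\frac6r\sum_it_i\Big).
\]
Apply this to each realization of the $a_i$ in (\ref{eqn:general}). Since $\E\sum_it_i(a_i)\le r$, the mean SNR of $B$ is at most $\frac{63}4R_{\mathrm{sub}}\le16R_{\mathrm{sub}}$.

\section{Conclusion}

A vector channel with nondegenerate stable noise has an equivalent noise covariance, which predicts the information rate of every input to within $2/\alpha-1/2$ bits per input dimension. Linear processing nevertheless behaves very differently from the Gaussian case. With i.i.d.\ Cauchy noise, a front end with $r$ outputs is worth only a constant factor more power than the best $r$ branches, however large the array. We do not claim that our constants are optimal. It remains open whether selection is exactly optimal for a scalar input, and whether the inverse Fisher information matrix can replace $\Sigma$ in Theorem~\ref{thm:gauss} with a bounded gap per dimension.

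\end{document}
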